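# On DeepSeekMoE: Expert Estimation Rates from Four Local Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DeepSeekMoE model combines shared experts, whose weights are constant, with routed experts, whose weights come from a softmax gate. The main theorem of Nguyen et al. (arXiv:2505.10860) bounds a Voronoi loss on its parameters by the total variation distance between conditional densities. We give a short proof that works at one input at a time and uses four local moments of a univariate Gaussian mixture. The zeroth moment determines the gate, after which one calculation handles both kinds of experts.

As printed, the theorem is false: it needs a normalization of the fitted gate and an identifiability assumption. With these supplied, we prove it for the original loss and any number of fitted experts, under a weaker derivative condition. The normalization is a mere translation when fewer than twice the true number of routed experts are fitted, and this threshold is sharp. The argument also gives a stronger form of the companion theorem on linear experts.

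## 1 Introduction

A mixture of experts (MoE) averages several regression models with input-dependent weights [9]. DeepSeekMoE [3] adds shared experts that bypass the gate. Nguyen et al. [11] studied maximum likelihood estimation in a Gaussian version of this model. Their Theorem 1 states that total variation dominates a Voronoi loss $\mathcal D_1$ when the experts are strongly identifiable, and its proof is the template for their other theorems.

That proof expands the gate, the experts and the Gaussian density together. It sorts the result into eleven families of functions and tracks sixteen families of limiting coefficients. We avoid this joint expansion by separating the response from the input, and then the gate from the experts.

**Contributions.**

*(1) A short proof.* A lemma on univariate Gaussian mixtures, involving neither gates nor expert functions, shows that the local moments of each Voronoi cell are small. Moment $0$ controls the gate. The Cauchy–Schwarz inequality then removes the gate from the other moments, so that a routed cell behaves like a shared cell. Moments $1$, $2$ and $4$ control the experts. We use no result of [11], and we prove the density estimation rate directly as well.

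*(2) A correct statement.* The printed theorem cannot be proved, because different parameters can give the same density. Zhang and Zhang [17] pointed this out for linear experts. Our Theorem 1 holds for every fitted model and has one additional term, which vanishes when the gate is normalized. Section 4 shows why a correction is unavoidable.

*(3) Linear experts.* Changing only the last stage of the proof strengthens Theorem 2 of [11], corrected in the same way. Routed slopes obey the same rate bound as shared slopes (Table 1).

**Table 1.** Rates up to logarithmic factors in a cell of $m\ge2$ atoms with weights bounded below, when $k_2<2k_2^*$. The exponents $r_1,r_2$ are described in Appendix A.

| | Strongly identifiable | Linear: slope | Linear: intercept |
|---|---|---|---|
| Shared experts | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/(2r_1(m))}$ |
| Routed experts | $n^{-1/4}$ | $n^{-1/4}$ (in [11]: $n^{-1/r_2(m)}$) | $n^{-1/(2r_1(m))}$ |

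**Notation.** The Gaussian density with mean $m$ and variance $v$ is $\pi(\cdot|m,v)$, and $V(p,q)=\frac12\int|p-q|$. "Almost every $x$" refers to the law of the input $X$, and linear independence of functions of $x$ is understood modulo its null sets. Constants in $\lesssim$ may depend on the model class and the true parameters, but not on the fitted parameters.

## 2 Related Work

For finite mixtures, the method of contradiction along a normalized sequence goes back to Chen [2] and Nguyen [14], and we retain it. Voronoi losses are due to Manole and Ho [10]. Moments of clusters of atoms are central in [7, 16], and Fourier transforms are used for local mixture bounds in [5]. Our local moments are the polynomials of Ho and Nguyen [8], whose generating function also appears in [17].

For MoE models, the closest work is [11]. It builds on [13], where the loss is taken modulo translations of the gate. The recent Bayesian analysis [1] follows the same scheme. Do, Do and Nguyen [4] study regression mixtures with constant weights, and assumption (A.4) below is modeled on their complete identifiability condition. Comparisons at a fixed input are also used in [12], for a known common variance and a known number of experts.

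We take the replication counterexample from Zhang and Zhang [17]. They also use sums of squares to eliminate variables from the polynomial system for linear experts. Our Theorem 2 is a statistical counterpart of that algebraic observation.

## 3 On Shared and Routed Experts

**Problem setting.** A model $G$ consists of shared atoms $(\omega_i,\kappa_i,\tau_i)\in\Theta_1$, with $\omega_i\ge0$ and $\sum_i\omega_i=1$, and routed atoms $(\beta_{0i},\beta_{1i},\eta_i,\nu_i)\in\Theta_2$. Its conditional density is

$$
f_G(y|x)=\frac12\sum_i\omega_i\,\pi(y|h_1(x,\kappa_i),\tau_i)+\frac12\sum_i g_i(x)\,\pi(y|h_2(x,\eta_i),\nu_i),
$$

where

$$
g_i(x)=\frac{e^{\beta_{0i}+\beta_{1i}^\top x}}{Z(x)},\qquad Z(x)=\sum_i e^{\beta_{0i}+\beta_{1i}^\top x}.
$$

Let $\mathcal G_{k_1,k_2}(\Theta)$ be the class of models with at most $k_1$ shared and $k_2$ routed atoms. The true model $G^*$ belongs to this class. It has $k_1^*$ shared atoms, all of positive weight, and $k_2^*$ routed atoms. Stars mark its parameters and functions. Put

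$$
\mathrm{TV}(G):=\mathbb E_X\big[V(f_G(\cdot|X),f_{G^*}(\cdot|X))\big].
$$

**Maximum likelihood estimation (MLE).** Given $n$ independent observations $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ from the true model, $\widehat G_n$ maximizes $\prod_i f_G(Y_i|X_i)$ over $\mathcal G_{k_1,k_2}(\Theta)$.

**Universal assumptions.** The first three are those of [11].

*(A.1) The sets $\Theta_1,\Theta_2$ are compact, with positive variances, and $X$ is bounded.*

*(A.2) The last true routed atom has zero gating parameters, and some $\beta_{1j}^*$ is nonzero.*

*(A.3) The $\kappa_j^*$ are distinct, and so are the $\eta_j^*$. The functions $h_1,h_2$ are bounded and are Lipschitz in their parameters, uniformly in $x$.*

The proofs in [11] also use a continuous input distribution, distinct true Gaussian components, and identifiable expert functions (Appendices B.1 and C.2 there). We make these requirements precise as follows.

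*(A.4) The input $X$ has a Lebesgue density. The Gaussian component of each true expert at $X$ differs almost surely from that of every other true expert. It also differs almost surely from that of any fixed expert of the same kind with different parameters $(\kappa,\tau)$ or $(\eta,\nu)$.*

Since $X$ has a density, a real-analytic function on $\mathbb R^d$ that vanishes with positive probability vanishes identically. For analytic experts, (A.4) therefore asks only that these components not be identical as functions of $x$.

**Proposition 1.** *Any estimator $G_n\in\mathcal G_{k_1,k_2}(\Theta)$ whose likelihood is at least that of $G^*$ satisfies $\mathrm{TV}(G_n)=\mathcal O_P(\sqrt{\log n/n})$.*

The proof is in Appendix C.1. Passing from densities to parameters requires a condition on derivatives.

**Definition 1 (Nondegeneracy).** An expert function $h(x,\theta)$ is *nondegenerate at* $\theta^*$ if it is twice differentiable in $\theta$ there and its partial derivatives at $\theta^*$ satisfy at least one of the following conditions.

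- **(S1)** Each of the families $\{\partial_\alpha h\}_\alpha$ and $\{1\}\cup\{\partial_\alpha h\,\partial_\gamma h\}_{\alpha\le\gamma}$ is linearly independent.
- **(S2)** The family $\{\partial_\alpha h\}_\alpha\cup\{\partial_\alpha\partial_\gamma h\}_{\alpha\le\gamma}$ is linearly independent.

Strong identifiability [11, Definition 1] requires (S1) for $h_1$, and requires (S2) for $h_2$ with the functions $x^{(\ell)}\partial_\alpha h_2$ added to the family. It imposes both jointly over every finite set of parameters. Strongly identifiable experts are therefore nondegenerate everywhere.

**Example.** Let $d=1$ and $h(x,\eta)=\eta_2\,\mathrm{GELU}(\eta_1x)$, where $\mathrm{GELU}(z)=z\Phi(z)$ and $\Phi$ is the standard normal distribution function [6]. Since $\partial^2h/\partial\eta_2^2=0$, this expert fails the routed condition of [11]. It does satisfy (S1) when $\eta_1\eta_2\ne0$. Indeed, with $z=\eta_1x$, its two derivatives span the same space as $z\Phi$ and $z^2\Phi'$. The three quadratic monomials in these functions and the constant $1$ have different orders of growth as $z\to+\infty$.

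### 3.1 Strongly Identifiable Experts

**Voronoi loss.** The cell $\mathcal V_{1,j}$ contains the shared atoms whose $(\kappa_i,\tau_i)$ has $(\kappa_j^*,\tau_j^*)$ as a nearest true value. The routed cell $\mathcal V_{2,j}$ is defined likewise from $(\beta_{1i},\eta_i,\nu_i)$. We use one notation for an atom $i$ in a cell $C$ of either kind:

| Cell $C$ | $c_i$ | $c_C^*$ | $b_i$ | $u_i$ | $s_i$ |
|---|---|---|---|---|---|
| $\mathcal V_{1,j}$ | $\omega_i$ | $\omega_j^*$ | $0$ | $\kappa_i-\kappa_j^*$ | $\tau_i-\tau_j^*$ |
| $\mathcal V_{2,j}$ | $e^{\beta_{0i}}$ | $e^{\beta_{0j}^*}$ | $\beta_{1i}-\beta_{1j}^*$ | $\eta_i-\eta_j^*$ | $\nu_i-\nu_j^*$ |

Let $p_C=1$ for a singleton cell and $p_C=2$ otherwise. The loss of [11] is

$$
\mathcal D_1(G)=\sum_C\Big\{\Big|\sum_{i\in C}c_i-c_C^*\Big|+\sum_{i\in C}c_i\big(\|b_i\|^{p_C}+\|u_i\|^{p_C}+|s_i|^{p_C}\big)\Big\}.\tag{1}
$$

**Normalization of the gate.** Partition the routed atoms into groups $\mathcal W_j$ according to the pair $(\eta_j^*,\nu_j^*)$ nearest to $(\eta_i,\nu_i)$, breaking ties by the smallest $j$. Set

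$$
N_j(x)=\sum_{i\in\mathcal W_j}e^{\beta_{0i}+\beta_{1i}^\top x},\qquad 
\mathcal A(G)=\min_j\mathbb E\,|N_j(X)-N_j^*(X)|.
$$

Call $G$ *anchored* if $\mathcal A(G)=0$. For instance, $G$ is anchored if $N_{k_2^*}\equiv1$, which is the normalization in (A.2) applied to the fitted model. For $t\in\mathbb R\times\mathbb R^d$, let $G^t$ be obtained by adding $t$ to every $(\beta_{0i},\beta_{1i})$. This translation does not change $f_G$.

**Theorem 1.** *Assume (A.1)–(A.4). Let $h_1,h_2$ be strongly identifiable, or merely nondegenerate at their true parameters. Then, for any $k_1\ge k_1^*$, $k_2\ge k_2^*$ and all $G\in\mathcal G_{k_1,k_2}(\Theta)$,*

$$
\mathcal D_1(G)\lesssim\mathrm{TV}(G)+\mathcal A(G).\tag{2}
$$

**Corollary 1.** *Under the same assumptions, the following hold.*

*(a) Every anchored $G$ satisfies $\mathcal D_1(G)\lesssim\mathrm{TV}(G)$. The MLE over any class of anchored models containing $G^*$ has loss $\mathcal O_P(\sqrt{\log n/n})$.*

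*(b) If $k_2<2k_2^*$, every $G$ has a translate with $\|t\|\le\operatorname{diam}\Theta_2$ and $\mathcal D_1(G^t)\lesssim\mathrm{TV}(G)$. After such a translation, the unrestricted MLE $\widehat G_n$ has loss $\mathcal O_P(\sqrt{\log n/n})$.*

The proofs are in Appendices B.1 and B.2. Part (a) is the inequality of [11] with its loss unchanged. Up to logarithms, it gives the rate $n^{-1/2}$ in singleton cells and $n^{-1/4}$ for atoms of non-vanishing weight in the other cells.

### 3.2 Linear Experts

Now let $h_1,h_2$ be affine in $x$, and split $u_i=(u_{1i},u_{0i})$ into slope and intercept errors. Define $\mathcal D_2'$ as in (1), except that in a cell of $m\ge2$ atoms the expression in parentheses becomes

$$
\|b_i\|^2+\|u_{1i}\|^2+|u_{0i}|^{r_1(m)}+|s_i|^{r_1(m)/2}.
$$

**Theorem 2.** *Assume (A.1)–(A.4), with linear experts and shared weights bounded away from zero on $\Theta_1$. Then Theorem 1 and Corollary 1 hold with $\mathcal D_2'$ in place of $\mathcal D_1$.*

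The proof is in Appendix B.3. The proof in [11, Appendix B.2] also uses a lower bound on the weights.

The loss $\mathcal D_2$ in that appendix agrees with ours except in over-specified routed cells, where its four exponents are $r_2,r_2/2,r_2,r_2/2$. Since $r_2\ge r_1\ge4$, we have $\mathcal D_2\lesssim\mathcal D_2'$. In particular, the gap between the shared and routed rate bounds in [11] disappears once the gate is anchored.

## 4 On the Necessity of the Corrections

In these examples $\Theta$ is large enough to contain the parameters used. For the first three, one may take $X$ uniform on $[0,1]$ and $h_1(x,\theta)=h_2(x,\theta)=\exp(\theta e^x)$, with distinct true parameters. Then (A.4) holds. Strong identifiability follows by comparing orders of growth as $x\to\infty$.

*(i) A normalization is needed.* Adding a constant to all the $\beta_{0j}^*$ gives $\mathrm{TV}=0<\mathcal D_1$. Requiring the last fitted atom to have zero gating parameters does not help: list the last true atom twice and add $\log2$ to all other gating intercepts.

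*(ii) The threshold $2k_2^*$ is sharp.* Following [17], list each true routed atom twice and add $v\ne0$ to the gating slope of the second copy. The factor $1+e^{v^\top x}$ cancels, so $\mathrm{TV}(G)=0$. In direction $v$, the set of fitted slopes is wider than the true set by $\|v\|$. After any translation, some fitted slope is therefore at distance at least $\|v\|/2$ from all true slopes. The mass terms in (1) prevent its weight from tending to zero along with the loss, so $\inf_t\mathcal D_1(G^t)>0$.

*(iii) Deleting the gating terms from the loss does not suffice.* Let $\eta_1^*=0$, and make three copies of each routed atom, with gating slopes shifted by $0,1,2$. Perturb the copies of the first atom as follows:

- split the first copy into two halves with $\eta=\pm\varepsilon$;
- give the second copy $\eta=-\varepsilon^2/2$;
- reduce the variance of the third copy by $\varepsilon^2$.

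With $z=e^x$, the three copies have relative weights $1,z,z^2$. Let primes denote derivatives in the mean, so that $\partial_\nu\pi=\pi''/2$. To second order, the change in density is proportional to

$$
\tfrac12\varepsilon^2z^2(\pi'+\pi'')-z\cdot\tfrac12\varepsilon^2z\,\pi'-z^2\cdot\tfrac12\varepsilon^2\pi''=0.
$$

Thus $\mathrm{TV}=O(\varepsilon^3)$, while the expert terms of $\mathcal D_1$ have order at least $\varepsilon^2$.

*(iv) Strong identifiability does not imply identifiability.* Take $h_1(x,\kappa)=(\kappa-1)(\kappa-2)e^{\kappa x}$. Its derivative in $\kappa$ is $e^{\kappa x}$ times a nonzero polynomial in $x$, which is nonconstant at $\kappa=0$. It therefore meets the conditions of [11]. Yet $h_1(\cdot,1)=h_1(\cdot,2)$, so an assumption such as (A.4) is needed.

## 5 Discussion

Once the zeroth local moment has controlled the gate, shared and routed experts pose the same estimation problem. This accounts for the length of the proof, for the absence of any condition on $x^{(\ell)}\partial_\alpha h_2$, and for the improved bound on linear routed experts.

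For $k_2\ge2k_2^*$, anchoring is a real restriction and is defined in terms of $G^*$. We do not determine the expert estimation rates of the unrestricted MLE in that range. We also make no claim about the normalized sigmoid and Top-$K$ results of [11].

# Appendices

## A Systems of Polynomial Equations

Define polynomials $P_r$ by

$$
e^{az+sz^2/2}=\sum_{r\ge0}P_r(a,s)z^r.\tag{3}
$$

Theorem 1 needs the formulas for only four of them:

$$
P_0=1,\qquad P_1=a,\qquad P_2=\frac{a^2+s}2,\qquad P_4=\frac{a^4}{24}+\frac{a^2s}4+\frac{s^2}8.
$$

**The exponent $r_1$ (used only for Theorem 2).** As in [8, 11], for $m\ge2$ let $r_1(m)$ be the least $R$ such that the real equations

$$
\sum_{i=1}^m c_iP_r(a_i,s_i)=0\quad(1\le r\le R),\qquad c_1,\dots,c_m>0,
$$

force all $a_i=0$. Taking $s_i=-1$ and $a_i=\pm1$ with balanced weights shows that $r_1(m)\ge4$. When all $a_i$ vanish, the fourth equation forces all $s_i=0$ too.

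Let $\rho=\max_i\max(|a_i|,|s_i|^{1/2})$, and let the $c_i$ range over a compact subset of $(0,\infty)$. Compactness of $\{\rho=1\}$ and the identity $P_r(\lambda a,\lambda^2s)=\lambda^rP_r(a,s)$ give

$$
\rho^{r_1(m)}\lesssim\max_{1\le r\le r_1(m)}\Big|\sum_ic_iP_r(a_i,s_i)\Big|\qquad(\rho\le1).\tag{4}
$$

The exponent $r_2$ of [11] comes from a larger system, which reduces to this one when its slope unknowns are set to zero. Hence $r_2\ge r_1$. Both exponents equal $2m$ by [17], but our proof does not use that value.

## B Proof of Main Results

We use three elementary lemmas. Recall that the functions $z^re^{mz+vz^2/2}$, for distinct triples $(r,m,v)$, are linearly independent on the imaginary axis. Indeed, a linear relation would extend to all complex $z$, and its term with lexicographically largest $(v,m,r)$ would dominate as $z\to+\infty$. By Fourier transformation, distinct Gaussian densities are also linearly independent.

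**Lemma 1.** *Let $\phi_1,\dots,\phi_p$ be linearly independent functions on a set $E$. If $\sum_\ell\lambda_\ell^n\phi_\ell(x)=o(\varepsilon_n)$ for each $x\in E$, then every $\lambda_\ell^n$ is $o(\varepsilon_n)$.*

*Proof.* Evaluate at $p$ points for which the matrix $(\phi_\ell(x_k))$ is invertible. ∎

**Lemma 2 (Local moments).** *Let $F_n=\sum_iw_i\,\pi(\cdot|m_i+a_i,v_i+s_i)$ be a sum over a fixed finite index set. The pairs $(m_i,v_i)$ are fixed, while the real numbers $w_i,a_i,s_i$ depend on $n$, with $a_i,s_i\to0$. Suppose that, for some integer $q\ge1$,*

$$
\|F_n\|_{L^1}=o(\varepsilon_n),\qquad\sum_i|w_i|(|a_i|+|s_i|)^q=O(\varepsilon_n).
$$

*Then, for every pair $(m,v)$ and every $r\ge0$,*

$$
\sum_{i:\,(m_i,v_i)=(m,v)}w_iP_r(a_i,s_i)=o(\varepsilon_n).
$$

*Proof.* The Fourier transform of $F_n$ is bounded by $\|F_n\|_{L^1}$. Thus, for each imaginary $z$,

$$
\sum_iw_i\,e^{m_iz+v_iz^2/2}\,e^{a_iz+s_iz^2/2}=o(\varepsilon_n).
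$$

Truncate (3) at any order $R\ge2q$. Every omitted monomial in $(a_i,s_i)$ has degree greater than $q$, so the total error is $o(\varepsilon_n)$. Now apply Lemma 1 to the functions $z^re^{mz+vz^2/2}$ with $r\le R$. ∎

**Lemma 3 (Identifiability).** *Suppose $\mathrm{TV}(G)=0$. Then every $i\in\mathcal W_j$ has $(\eta_i,\nu_i)=(\eta_j^*,\nu_j^*)$, and $N_j/Z=N_j^*/Z^*$. Moreover, the shared atoms with $(\kappa_i,\tau_i)=(\kappa_j^*,\tau_j^*)$ have total weight $\omega_j^*$.*

The proof is in Appendix C.2.

### B.1 Proof of Theorem 1

**Proof overview.** If (2) fails, there are models $G^n$ with $D_n:=\mathcal D_1(G^n)>0$ and $\mathrm{TV}(G^n)+\mathcal A(G^n)=o(D_n)$. The sequence $D_n$ is bounded. We suppress $n$ on the parameters and write

$$
A\approx B\quad\text{for}\quad A-B=o(D_n).
$$

For functions of $x$, this is meant pointwise at almost every $x$. We show that every term of (1) is $\approx0$, which gives the contradiction $D_n=o(D_n)$.

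**Stage 1 – Limits of the atoms.** Pass to a subsequence along which the numbers of atoms, the cells, the groups $\mathcal W_j$ and the index $j_0$ attaining $\mathcal A$ are constant, and the parameters converge to those of a model $\bar G$. Since $L^1$ convergence implies almost everywhere convergence along a subsequence, we may also assume

$$
V(f_{G^n}(\cdot|x),f_{G^*}(\cdot|x))\approx0,\qquad N_{j_0}\approx N_{j_0}^*.\tag{5}
$$

By continuity $\mathrm{TV}(\bar G)=0$, so Lemma 3 applies. In particular, $\bar G$ has the same groups $\mathcal W_j$ as $G^n$, and $\bar N_j/\bar Z=N_j^*/Z^*$. From (5) we get $\bar N_{j_0}=N_{j_0}^*$. Hence $\bar Z=Z^*$ and $\bar N_j=N_j^*$ for every $j$.

Exponentials with different slopes are linearly independent, and the coefficients in $\bar N_j$ are positive. Therefore $\bar\beta_{1i}=\beta_{1j}^*$ for $i\in\mathcal W_j$, and so $\mathcal V_{2,j}=\mathcal W_j$.

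It follows that $(b_i,u_i,s_i)\to0$ for every atom, except for shared atoms whose limit $(\bar\kappa_i,\bar\tau_i)$ is not a true value. Call these atoms *stray*. From (1),

$$
\sum_{i\in C}c_i(\|b_i\|^2+\|u_i\|^2+s_i^2)=O(D_n),\qquad \omega_i=O(D_n)\ \text{ for stray }i.\tag{6}
$$

**Stage 2 – Local moments.** Fix $x$ outside a null set. Apply Lemma 2 to $2(f_{G^n}-f_{G^*})(\cdot|x)$, with $\varepsilon_n=D_n$ and $q=2$, centering each Gaussian at its limit. The true components enter with negative weights and $a_i=s_i=0$. The hypotheses follow from (5), (6), the Lipschitz condition, and $g_i(x)\le1\lesssim c_i$.

By (A.4), the only fitted components converging to the $j$th true shared Gaussian are the non-stray atoms of $\mathcal V_{1,j}$. The case $r=0$ says that their total weight is $\approx\omega_j^*$. Summing over $j$ shows that the stray atoms have total weight $\approx0$.

Stray atoms thus contribute $o(D_n)$ to the loss and to every local moment. We delete them from their cells, keeping each $p_C$ unchanged. By Lemma 3 no cell becomes empty. The shared mass terms of (1) are now settled.

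For a cell $C$ with expert function $h$ and true parameter $\theta^*$, put $a_i(x)=h(x,\theta^*+u_i)-h(x,\theta^*)$. The remaining conclusions of Lemma 2 are

$$
\frac{N_j}{Z}\approx\frac{N_j^*}{Z^*},\tag{7}
$$

$$
\sum_{i\in C}c_i\,e^{b_i^\top x}P_r(a_i,s_i)\approx0\qquad(r\ge1).\tag{8}
$$

For a routed cell, we obtained (8) by multiplying by the bounded factor $Z(x)e^{-\beta_{1j}^{*\top}x}$.

**Stage 3 – The gate.** All quantities in (7) are bounded above and away from zero. Taking $j=j_0$ and using (5) gives $Z\approx Z^*$. Hence $N_j\approx N_j^*$ for every $j$, that is, $\sum_{i\in C}c_ie^{b_i^\top x}\approx c_C^*$ in every routed cell. Expanding the exponential and using (6), we obtain

$$
\Big(\sum_{i\in C}c_i-c_C^*\Big)+\Big(\sum_{i\in C}c_ib_i\Big)^{\!\top}x+\frac12x^\top\Big(\sum_{i\in C}c_ib_ib_i^\top\Big)x\approx0.
$$

Lemma 1 gives

$$
\sum_{i\in C}c_i\approx c_C^*,\qquad\sum_{i\in C}c_ib_i\approx0,\qquad\sum_{i\in C}c_i\|b_i\|^2\approx0.\tag{9}
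$$

This settles all gating terms of (1), with the middle relation covering singleton cells.

**Stage 4 – The experts.** For $r\ge1$ we have $|P_r(a_i,s_i)|\lesssim\|u_i\|+|s_i|$. By the Cauchy–Schwarz inequality, (6) and (9), replacing $e^{b_i^\top x}$ by $1$ in (8) changes the sum by at most a constant times

$$
\Big(\sum_{i\in C}c_i\|b_i\|^2\Big)^{1/2}\Big(\sum_{i\in C}c_i(\|u_i\|^2+s_i^2)\Big)^{1/2}=o(D_n).
$$

Thus $\sum_{i\in C}c_iP_r(a_i,s_i)\approx0$ in every cell, shared or routed. Set

$$
U=\sum_{i\in C}c_iu_i,\qquad S=\sum_{i\in C}c_is_i,\qquad M=\sum_{i\in C}c_iu_iu_i^\top.
$$

Taylor's formula at $\theta^*$ reads $a_i=\nabla h^\top u_i+\frac12u_i^\top\nabla^2h\,u_i+o(\|u_i\|^2)$. By (6), terms of order higher than two in $(u_i,s_i)$ are negligible. The cases $r=1,2,4$ therefore become

$$
\nabla h^\top U+\tfrac12\operatorname{tr}(M\nabla^2h)\approx0,\qquad
S+\nabla h^\top M\nabla h\approx0,\qquad
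\sum_{i\in C}c_is_i^2\approx0.\tag{10}
$$

Apply Lemma 1. Under (S1), the second relation gives $S,M\approx0$, and the first then gives $U\approx0$. Under (S2), the first gives $U,M\approx0$, and the second then gives $S\approx0$.

The expert and variance terms of $C$ in (1) equal $\|U\|+|S|$ if $p_C=1$, and $\operatorname{tr}M+\sum_{i\in C}c_is_i^2$ if $p_C=2$. Both are $\approx0$. Hence $D_n=o(D_n)$, a contradiction. ∎

### B.2 Proof of Corollary 1

Part (a) follows from Theorem 1 and Proposition 1.

For (b), suppose first that all groups $\mathcal W_j$ are nonempty. Since $k_2<2k_2^*$, one of them is a singleton $\{i\}$. The translation $t=(\beta_{0j}^*-\beta_{0i},\beta_{1j}^*-\beta_{1i})$ makes $G^t$ anchored. Enlarge $\Theta_2$ by all gating translations of norm at most $\operatorname{diam}\Theta_2$. The assumptions persist on this larger compact set, so (a) applies to $G^t$.

Among models with an empty group, $\mathrm{TV}$ is bounded away from zero. Otherwise a subsequence with the same empty $\mathcal W_j$ would converge to a model with $\mathrm{TV}=0$. By Lemma 3 the limit has an atom at $(\eta_j^*,\nu_j^*)$, so $\mathcal W_j$ is eventually nonempty, a contradiction. Since $\mathcal D_1$ is bounded, $t=0$ works for these models. Proposition 1 gives the rate. ∎

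### B.3 Proof of Theorem 2

Run Stages 1–3 with $D_n=\mathcal D_2'(G^n)$. There are no stray atoms, because the weights are bounded below. In place of (6), the loss gives

$$
\sum_{i\in C}c_i(\|b_i\|^2+\|u_{1i}\|^2)=O(D_n),\qquad
\sum_{i\in C}c_i(\|u_i\|+|s_i|)^q=O(D_n),
$$

where $q\ge2$ is an integer at least as large as every exponent in the loss. Stage 2 needs only the second bound and Stage 3 only the first. Thus the mass and gating terms are $\approx0$, and (8) holds with $a_i=u_{1i}^\top x+u_{0i}$.

In a singleton cell, (8) with $r=1$ gives $c_iu_i\approx0$ by Lemma 1. The case $r=2$ then gives $c_is_i\approx0$.

In a cell of $m\ge2$ atoms, expand the exponential in (8):

$$
\sum_{i\in C}c_i\Big(1+b_i^\top x+\tfrac12(b_i^\top x)^2\Big)P_r(u_{1i}^\top x+u_{0i},s_i)\approx0.
$$

By Lemma 1, every coefficient of this polynomial in $x$ is $\approx0$. The constant coefficients are $\sum_ic_iP_r(u_{0i},s_i)$, so (4) gives $|u_{0i}|^{r_1(m)}+|s_i|^{r_1(m)/2}\approx0$. For $r=2$, twice the quadratic part is

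$$
\sum_{i\in C}c_i\Big[(u_{1i}^\top x)^2+2u_{0i}(u_{1i}^\top x)(b_i^\top x)+\tfrac12(u_{0i}^2+s_i)(b_i^\top x)^2\Big].
$$

The last two terms are negligible because $u_{0i},s_i\to0$. Hence $\sum_ic_i\|u_{1i}\|^2\approx0$, and again $D_n=o(D_n)$. Appendix B.2 applies without change. ∎

## C Proof of Auxiliary Results

### C.1 Proof of Proposition 1

We use the classical likelihood-ratio bound (see [15]) on a single net.

There are finitely many choices for the numbers of atoms. For each, the parameter vector $\vartheta$ ranges over a bounded set of dimension at most a fixed $p$. Assumptions (A.1) and (A.3) give

$$
|f_\vartheta(y|x)-f_{\vartheta'}(y|x)|\le\|\vartheta-\vartheta'\|B(y),\qquad B(y)=Ke^{-y^2/K},
$$

for some constant $K$. Put $L=\int B$, and take an $n^{-2}$-net of the parameters with $O(n^{2p})$ points.

For a net point $H$, let $f_H^+=f_H+B/n^2$. Le Cam's inequality $\int\sqrt{ff'}\le1-V(f,f')^2/2$, together with the Jensen and Cauchy–Schwarz inequalities, yields

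$$
\mathbb E\sqrt{\frac{f_H^+(Y|X)}{f_{G^*}(Y|X)}}\le\mathbb E_X\!\int\!\sqrt{f_Hf_{G^*}}+\frac{\sqrt L}{n}\le1-\frac{\mathrm{TV}(H)^2}{2}+\frac{\sqrt L}{n}.
$$

By Markov's inequality, the event $\prod_if_H^+(Y_i|X_i)\ge\prod_if_{G^*}(Y_i|X_i)$ has probability at most $\exp(\sqrt L-n\,\mathrm{TV}(H)^2/2)$. By a union bound, with probability $1-O(1/n)$ it occurs for no net point with $\mathrm{TV}(H)^2\ge(4p+2)\log n/n$.

The event does occur for a net point within $n^{-2}$ of $G_n$, since then $f_H^+\ge f_{G_n}$. For this point, $\mathrm{TV}(G_n)\le\mathrm{TV}(H)+L/n^2$. ∎

### C.2 Proof of Lemma 3

Let $I_j$ be the set of routed atoms with $(\eta_i,\nu_i)=(\eta_j^*,\nu_j^*)$. For almost every $x$, each Gaussian has the same total weight in $f_G(\cdot|x)$ and $f_{G^*}(\cdot|x)$. Apply this to the $j$th true routed Gaussian. By (A.4), the difference

$$
g_j^*(x)-\sum_{i\in I_j}g_i(x)
$$

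is a sum, possibly empty, of shared weights $\omega_i$. It is real-analytic and takes only finitely many values off a null set, so it equals a constant $\lambda_j\ge0$ on all of $\mathbb R^d$.

By (A.2), some true slope differs from $\beta_{1j}^*$, so $\inf_{\mathbb R^d}g_j^*=0$. Since $\lambda_j\le g_j^*$, we get $\lambda_j=0$.

Summing over $j$ gives $\sum_j\sum_{i\in I_j}g_i=1$. All gates are positive, so the sets $I_j$ exhaust the routed atoms. Hence $I_j=\mathcal W_j$ and $N_j/Z=N_j^*/Z^*$. Comparing the weights of the $j$th true shared Gaussian, again using (A.4), proves the last assertion. ∎
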